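# SHARP SAMPLING THRESHOLDS FOR NONCONVEX SPARSE PHASE RETRIEVAL WITH DISCRETE MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many non-Gaussian intensity measurements $\ell_p$ minimization needs to recover all $k$-sparse signals in $\mathbb C^n$. For i.i.d. subgaussian entries $\xi$ with $\mathbb E\xi=\mathbb E\xi^2=0$ and nonconstant modulus, $m\gtrsim k+(p+1/\log 2k)\,k\log(en/k)$ measurements suffice. For $2\le k\le n/2$, no matrix over a fixed finite alphabet improves this order. Our main result is the exact threshold when, in addition, $\xi$ takes finitely many Gaussian integer values and $k=n^{\alpha+o(1)}$ with $0<\alpha<1$. If no value has probability above $1/2$, the threshold is $m=4k\max\{1,(1-\alpha)/\alpha\}$. With high probability, recovery holds above it for all $p\le c/\log n$, and fails below it for every $p\in(0,1]$. For some of these ensembles there is a range of $m$ in which the data determine every $k$-sparse signal, although no exponent $p$ recovers them all.

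**Keywords.** Discrete random matrices; Littlewood–Offord theory; Nonconvex optimization; Phase transition; Sparse phase retrieval.

## 1. Introduction

In phase retrieval one observes $y=|Ax|^2$, where $A\in\mathbb C^{m\times n}$ is known, and seeks $x\in\mathbb C^n$ up to a unimodular factor. If $x$ is $k$-sparse, then $4k-2$ generic measurements determine it [2]. At least $4k-O(\log k)$ measurements are necessary, even when the support is known [3].

A standard recovery model is

$$\min_{z\in\mathbb C^n}\|z\|_p^p\qquad\text{s.t. } |Az|^2=|Ax|^2,\tag{1.1}$$

where $0<p\le1$. For Gaussian $A$ and $p=1$, it succeeds with $m\gtrsim k\log(en/k)$ [4, 5]. Xia and Zhou [1], following the linear theory of Chartrand and Staneva [6], lowered this to $m\gtrsim k+pk\log(n/k)$. Hence, for small $p$, the model attains the order required for injectivity.

This gain comes from the fact that a Gaussian measurement is very unlikely to be very small. A physical modulator, however, has finitely many states, and the resulting measurements have atoms. Results for subgaussian phase retrieval, such as [8, 9], use small-ball estimates at a constant scale. For sparse signals such estimates give the order $k\log(en/k)$, with no gain from small $p$.

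We ask how much of the gain survives for discrete measurements, and whether small $p$ really reaches the injectivity limit. For entries uniform on $\{0,\pm1,\pm\mathrm i\}$, our answers are as follows.

- For every $p$, the sampling complexity has order $k+(p+1/\log 2k)\,k\log(en/k)$.
- If $k=n^{\alpha+o(1)}$ with $0<\alpha<1$ and $p\log n\to0$, there is a sharp transition at
$$m=4k\max\Big\{1,\frac{\log(n/k)}{\log k}\Big\}.$$
So five symbols reach the optimal value $4k$ exactly when $\alpha\ge1/2$.
- If $\alpha<1/5$, injectivity begins strictly below this transition. Letting $p$ tend to zero does not close the gap.

The closest earlier result that we know concerns linear measurements. Bshouty and Mazzawi [10] showed that there are $0/1$ matrices with $O(k+k\log(n/k)/\log k)$ rows in which any $k$ columns are independent. That result does not address stability, $\ell_p$ minimization or sharp constants. The third statement above contrasts with real phase retrieval, where $\ell_p$ minimizers are sparsest solutions for small $p$ [11].

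Our proofs combine the least common denominator of Rudelson and Vershynin [12, 13] with a localized form of the double sampling argument of Komlós, Pach and Woeginger [14]. All results concern global minimizers of (1.1). We make no claim about the cost of computing them.

## 2. Notations

The entries of $A$ are independent copies of a complex random variable $\xi$. Its rows are $a_1,\dots,a_m$, and $a$ denotes a generic row. Put $a\cdot x=\sum_i a_ix_i$ and $\operatorname{dist}(x,z)=\min_{|c|=1}\|x-cz\|_2$. The Euclidean distance from a point to a set is written $d(\cdot,\cdot)$. We say that (1.1) *recovers* $x$ if every minimizer $z$ has $\operatorname{dist}(x,z)=0$.

We use two assumptions.

**(A)** $\xi$ is subgaussian, $\mathbb E\xi=\mathbb E\xi^2=0$, and $|\xi|$ is not almost surely constant.

**(B)** Assumption (A) holds, and $\xi$ takes finitely many values, all in $\mathbb Z[\mathrm i]$.

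Some nondegeneracy is needed. Entries of constant modulus cannot distinguish coordinate vectors, and real entries cannot distinguish $x$ from $\bar x$. Define

$$q=\sup_{N\ge1}\ \sup_{0\ne u\in\mathbb C^N}\mathbb P\Big(\sum_{i\le N}\xi_iu_i=0\Big).$$

Conditioning on all but one variable shows that $q\le\max_b\mathbb P(\xi=b)<1$.

For a two-dimensional real subspace $\Pi\subset\mathbb C^n$, called a *plane*, set
$$\chi_\Pi(a)=\min\{|a\cdot y|:y\in\Pi,\ \|y\|_2=1\}.$$
Constants $c,C>0$ may depend on the law of $\xi$ and on fixed parameters. "With high probability" means with probability tending to one as $n\to\infty$.

## 3. Main Results

We begin with the order of the sampling complexity, uniformly in $p$.

**Theorem 3.1.** *Let $0<p\le1$ and $1\le k\le n$, and put*
$$\Phi=k+\Big(p+\frac1{\log2k}\Big)k\log\frac{en}k.$$

*(i) Under (A), if $m\ge C\Phi$, then (1.1) recovers every $k$-sparse signal with probability at least $1-Ce^{-cm}$. The constants depend only on the law of $\xi$.*

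*(ii) Let $2\le k\le n/2$, and let $A$ be any matrix whose entries take at most $N$ values. If (1.1) recovers every $k$-sparse signal, then $m\ge c\Phi/N$, where $c$ is absolute.*

The remaining theorems concern the regime

$$k=n^{\alpha+o(1)},\qquad 0<\alpha<1,\qquad m/k\to\mu\in(0,\infty).\tag{3.1}$$

Write
$$\kappa=\frac{1-\alpha}{\alpha},\qquad M=\max\{1,\kappa\},\qquad \mu_*=M\max\Big\{4,\frac2{1-q}\Big\}.$$
In particular, $\mu_*=4M$ if $q\le1/2$. The next theorem takes the place of a restricted isometry property.

**Theorem 3.2.** *Assume (B), (3.1) and $\mu>\mu_*$. There is $C>0$ such that, with high probability,*
$$\big\||Ax|-|Az|\big\|_\infty\ge n^{-C}\operatorname{dist}(x,z)\qquad\text{for all $k$-sparse }x,z.$$

This leads to our main result.

**Theorem 3.3.** *Assume (B) and (3.1).*

*(i) If $\mu>\mu_*$, there is $c>0$ such that, with high probability, (1.1) recovers every $k$-sparse signal for every $0<p\le c/\log n$.*

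*(ii) If $\mu<\mu_*$, then with high probability, for every $p\in(0,1]$, some $k$-sparse signal is not recovered.*

**Remark 3.1.** The range of $p$ in (i) is optimal up to a constant. By Theorem 3.1(ii), recovery with $m=O(k)$ forces $p=O(1/\log n)$.

Finally, $\mu_*$ can exceed the injectivity threshold.

**Theorem 3.4.** *Assume (B), (3.1) and $\mu>\max\{4+3\kappa,\ 2M/(1-q)\}$. With high probability, any two $k$-sparse vectors with $|Ax|=|Az|$ satisfy $\operatorname{dist}(x,z)=0$.*

**Remark 3.2.** If $q<1/2$ and $\alpha<1/5$, Theorems 3.3(ii) and 3.4 apply together on a nonempty interval of $\mu$. For $\xi$ uniform on $\{0,\pm1,\pm\mathrm i\}$ and $\alpha=1/7$, the interval is $22<\mu<24$. The signal on which recovery fails depends on $p$.

## 4. Proofs

### 4.1. Auxiliary Results

We use three standard facts under (A).

**(F1)** [15] With probability at least $1-e^{-m}$, all $s$-sparse $y$ satisfy $\|Ay\|_2^2\le C(m+s\log(en/s))\|y\|_2^2$.

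**(F2)** (Esseen's inequality [13, 16].) If $\zeta\in\mathbb R^e$ has characteristic function $\psi$, then
$$\sup_b\mathbb P(|\zeta-b|\le1/D)\le C_eD^{-e}\int_{|\theta|\le D}|\psi(\theta)|\,d\theta.$$

**(F3)** (Kolmogorov–Rogozin [16], applied to real parts.) If $y$ has $N$ entries of modulus at least $t$, then $\mathbb P(|a\cdot y|\le ct)\le C/\sqrt N$.

Call a family of sets $E_w$, indexed by $w\in\mathbb R^d$, *tame* if for each $a$ the condition $a\in E_w$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree in $w$. By the sign pattern bound [17], a tame family has at most $(C(1+N/d))^d$ traces on $N$ points. Each family below is defined by a fixed first-order formula in boundedly many scalar parameters and linear forms $a\cdot y$. It is therefore tame by the Tarski–Seidenberg theorem.

**Lemma 4.1.** *Let $E_w\subset G_{w'}$, for $w\in W\subset\mathbb R^d$, be tame families, where $w'$ consists of $d'$ fixed coordinates of $w$. Suppose that $\mathbb P(a\in E_w)\le\rho$ and $\mathbb P(a\in G_{w'})\le\gamma$ on $W$, with $\rho\le\gamma\le1$. Then*
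$$\mathbb P(\text{some }E_w\text{ contains at least }l\text{ rows})\le C^{m+d}\gamma^d\rho^{\,l-d-d'}.$$
*One may always take $G=\mathbb C^n$, $\gamma=1$ and $d'=0$.*

*Proof.* Draw $N=\lceil m/\rho\rceil$ further rows. Suppose that $E_w$ contains $l$ original rows. By Markov's inequality, with conditional probability at least $1/2$, the combined sample has at most $9m$ rows in $E_w$ and at most $9m\gamma/\rho$ rows in $G_{w'}$.

Condition on the combined sample, without its order. We use $(1+Lm/d)^d\le L^de^m$ for $L\ge1$. The sets $G_{w'}$ have at most $C^{m+d}\rho^{-d'}$ traces. Inside one such trace of size at most $9m\gamma/\rho$, the sets $E_w$ have at most $C^{m+d}(\gamma/\rho)^d$ traces.

The original rows form a uniformly random $m$-subset of the sample. The probability that it contains $l$ members of a given set of size at most $9m$ is at most $2^{9m}\rho^l$. A union bound finishes the proof. □

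**Lemma 4.2.** *Under (A), there is $c_0>0$ such that $\mathbb P(\chi_\Pi(a)>c_0)\ge2c_0$ for every plane $\Pi$.*

*Moreover, let $\eta>0$ and $m\ge C(\eta)j\log(en)$. With probability at least $1-Ce^{-c(\eta)m}$, for all $t$ and all planes $\Pi$ supported on at most $j$ coordinates, the fraction of rows with $\chi_\Pi\le t$ is within $\eta$ of $\mathbb P(\chi_\Pi(a)\le t)$.*

Taking $\Pi=\mathbb Cy$ covers the events $|a\cdot y|\le t$ as well.

*Proof.* Normalize $\mathbb E|\xi|^2=1$. Let $u,v$ be a real orthonormal basis of $\Pi$, and put $U=a\cdot u$ and $V=a\cdot v$. Then $f=\operatorname{Im}(\bar UV)$ is a Hermitian form in $a$. Its matrix $H$ satisfies $\|H\|_F^2=(1+|\langle u,v\rangle|^2)/2$. Hence
$$\mathbb Ef^2=(\operatorname{tr}H)^2+\sum_{i\ne l}|H_{il}|^2+(\mathbb E|\xi|^4-1)\sum_iH_{ii}^2\ge c.$$
Also $\mathbb Ef^4\le C$, so $\mathbb P(|f|\ge c)\ge c$ by the Paley–Zygmund inequality.

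The number $|f|$ is the product of the two singular values of the real-linear map $y\mapsto a\cdot y$ on $\Pi$. Thus $\chi_\Pi\ge|f|/(|U|^2+|V|^2)^{1/2}$, and Markov's inequality gives the first claim.

The second claim is the Vapnik–Chervonenkis inequality [18], since the family has at most $n^j(C(1+m/j))^{Cj}$ traces on $2m$ points. □

### 4.2. Proof of Theorem 3.1

*Part (i).* We choose a large constant $\lambda_0$, then a large integer $L$, and finally the constant in $m\ge C\Phi$. Put
$$s=\min\{n,(L+1)k\},\qquad \lambda=\max\{\lambda_0,\min\{1/p,(\log k)/24\}\},\qquad \delta=e^{-\lambda},\qquad t=\delta^6.$$
Then $m$ exceeds any prescribed constant multiple of $s+s\log(en/s)/\lambda$. Since $t^{-2}\le\max\{e^{12\lambda_0},\sqrt k\}$, it also exceeds any prescribed multiple of $t^{-2}\log(en)$. We may therefore assume the conclusion of Lemma 4.2 with $j=\lceil2t^{-2}\rceil$ and $\eta=c_0$, together with

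$$\|Ay\|_2^2\le C\lambda m\|y\|_2^2\qquad\text{for $s$-sparse }y.\tag{4.1}$$

Let $\Pi$ be a plane supported on $s$ coordinates, with real orthonormal basis $u,v$. The set $J=\{i:|u_i|^2+|v_i|^2>t^2\}$ has at most $j$ elements. Rotate the basis so that $u_{J^c}$ and $v_{J^c}$ are real orthogonal, with norms $\sigma_1\ge\sigma_2$. Call a unit vector $y\in\Pi$ *flat* if $\|y_{J^c}\|_2\ge\delta^2$.

Discard each row for which $|a\cdot y|>\delta^{-1/2}\|y\|_2$ for some $y\in\{u,v,u_{J^c},v_{J^c}\}$. By (4.1), at most $C\lambda\delta m\le c_0m/2$ rows are discarded. We claim that at least $c_0m/2$ of the remaining rows satisfy $|a\cdot y|\ge c_0/4$ for all nonflat unit $y\in\Pi$.

- If $\sigma_2\ge\delta^2$, there is no nonflat vector.
- If $\sigma_1\le\delta$, apply Lemma 4.2 to the plane spanned by $u_J,v_J$. The coordinates outside $J$ contribute at most $2\delta^{1/2}$.
- Otherwise, a nonflat vector $u\cos\phi+v\sin\phi$ has $|\cos\phi|<\delta$. Apply Lemma 4.2 to $\mathbb Cv_J$. The other terms again contribute at most $2\delta^{1/2}$.

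This proves the claim.

Let $E$ be the set of $a$ such that $|a\cdot u|,|a\cdot v|\le\delta^{-1/2}$ and $|a\cdot y|\le t$ for some flat $y$. Near zero, the characteristic function of $\xi$ has modulus at most $e^{-c|\theta|^2}$. Since $\|y_{J^c}\|_\infty\le t$, (F2) gives $\mathbb P(|a\cdot y|\le3t)\le Ct^2\delta^{-4}$ for flat $y$. A $t\delta^{1/2}$-net of the flat vectors then gives
$$\mathbb P(a\in E)\le Ct\delta^{-9/2}\le\delta.$$
By Lemma 4.1 and a union bound over the support and $J$, the probability that some such $E$ contains $c_0m/4$ rows is at most
$$(2en/s)^sC^{m+4s}\delta^{c_0m/4-4s}\le e^{-cm}.$$
Outside this event, every such $\Pi$ has at least $c_0m/4$ rows with $\chi_\Pi\ge t$.

Now let $x,z$ be inequivalent, with joint support of size at most $s$. Rotate $z$ so that $\langle x,z\rangle\ge0$. Then $x-z$ and $\mathrm i(x+z)$ are real orthogonal, and both have norm at least $\operatorname{dist}(x,z)$. Moreover,
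$$\big||a\cdot x|-|a\cdot z|\big|=\min_\phi\big|a\cdot\big((x-z)\cos\phi-\mathrm i(x+z)\sin\phi\big)\big|.$$
Consequently,

$$\big\||Ax|-|Az|\big\|_2\ge ce^{-6\lambda}\sqrt m\,\operatorname{dist}(x,z).\tag{4.2}$$

Let $x$ be $k$-sparse, and let $z$ be a minimizer of (1.1), rotated so that $h=z-x$ has norm $\operatorname{dist}(x,z)$. Put $S_0=\operatorname{supp}x$. Split $S_0^c$ into blocks $S_1,S_2,\dots$ of size $Lk$, in decreasing order of $|h_i|$. As in [1, 6], minimality gives $\|h_{S_0^c}\|_p\le\|h_{S_0}\|_p$. Therefore
$$\sum_{i\ge2}\|h_{S_i}\|_2\le(Lk)^{1/2-1/p}\|h_{S_0^c}\|_p\le L^{-1/(2p)}\|h\|_2.$$
Apply (4.2) to $x$ and $z_{S_0\cup S_1}$, and apply (4.1) to the other blocks. This yields
$$ce^{-6\lambda}(1-L^{-1/(2p)})\|h\|_2\le C\sqrt\lambda\,L^{-1/(2p)}\|h\|_2.$$
These constants do not depend on $L$, and $\lambda\le\lambda_0/p$. For large $L$ we obtain $h=0$.

*Part (ii).* Any $k$ columns must be independent, so $m\ge k$.

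Each row takes at most $(k+1)^N$ values on the $0/1$ vectors with $k$ ones. These vectors are pairwise inequivalent, so $(k+1)^{Nm}\ge(n/k)^k$.

Finally, linear $\ell_p$ minimization with the $2m$ real rows of $\operatorname{Re}A$ and $\operatorname{Im}A$ recovers all real $k$-sparse vectors. By [7, Lemma 2.4], either $2m\ge n$ or $2m\ge ps\log(n/4s)/\log9$, where $s=\lfloor k/2\rfloor$. Together these three bounds give the claim. □

### 4.3. Proof of Theorem 3.2

From now on assume (B) and (3.1), and put $K=\log k$ and $R=30k/K^2$. Fix a small $\eta>0$, and put $B=1+3\kappa/\eta$.

#### 4.3.1. Regular frames

Let $r\in\{1,2\}$ and $s\le k$. A *regular $r$-frame* is a matrix $\omega\in\mathbb C^{s\times r}$ with $\omega^*\omega=I_r$ whose rows satisfy $|\omega_i|^2\le K^4/k$. Write $a\cdot\omega=\sum_ia_i\omega_i\in\mathbb C^r$.

Let $\varphi(\theta)=\mathbb E\exp(2\pi\mathrm i\operatorname{Re}(\theta\xi))$. The support of $\xi$ is not collinear, so $\mathcal L=\{\theta:|\varphi(\theta)|=1\}$ is a lattice in $\mathbb C$. Periodicity and Taylor's formula give

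$$|\varphi(\theta)|\le\exp(-c\,d(\theta,\mathcal L)^2).\tag{4.3}$$

Put $D_{\min}=c\sqrt k/K^2$, with $c$ small. Following [12, 13], define $D(\omega)$ as the largest power of two not exceeding
$$\min\Big\{k^B,\ \inf\{|\theta|:\theta\in\mathbb C^r,\ |\theta|\ge D_{\min},\ d(\omega\theta,\mathcal L^s)\le K\}\Big\}.$$
Thus $k^{1/2-o(1)}\le D(\omega)\le k^B$. Call $\omega$ *capped* if $D(\omega)>k^B/2$.

**Lemma 4.3.** *(i) Let $\omega$ be regular, let $\zeta=a\cdot\omega$, and let $\Gamma\subset\mathbb C^r$ be semialgebraic of bounded complexity. For $h\ge1/D(\omega)$,*
$$\mathbb P(|\zeta|\le2K,\ d(\zeta,\partial\Gamma)\le h)\le CK^3h.$$

*(ii) For $D'\ge D$, the regular $r$-frames with $s$ rows and $D(\omega)=D$ have a $1/D'$-net in Frobenius norm, consisting of such frames, of size at most*
$$k^{o(k)}k^{-s}(D')^{2rs}.$$
*In the capped case, the factor $k^{-s}$ is omitted.*

*Proof.* (i) Put $D=D(\omega)$. By (4.3), the product $\prod_i|\varphi((\omega\theta)_i)|$ is at most $e^{-c|\theta|^2}$ for $|\theta|\le D_{\min}$. It is at most $e^{-cK^2}$ for $D_{\min}\le|\theta|<D$. By (F2), every ball of radius $1/D$ has probability at most $CD^{-2r}$.

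The set $\partial\Gamma$ lies in the zero set of a nonzero polynomial of bounded degree. For $h\le1$, its $2h$-neighbourhood within a ball of radius $3K$ has volume at most $ChK^{2r-1}$, by Wongkew's theorem [19]. This proves (i), the case $h>1$ being trivial.

(ii) The capped case is the usual volume bound. Otherwise there is $\theta$ with $D\le|\theta|\le2D$ and $d(\omega\theta,\mathcal L^s)\le K$. Round it to $\theta'\in\mathbb Z[\mathrm i]^r$, for which there are polynomially many choices.

The vector $\omega\theta'$ lies within $K+1$ of a point of $\mathcal L^s$ of norm at most $3D$. The number of such points is at most
$$(C(1+D/\sqrt s))^{2s}\le k^{o(k)}k^{-s}D^{2s}.$$
This determines the component of $\omega$ along $\theta'$ to precision $CK/D$. Refining it to precision $c/D'$ costs a factor $(CKD'/D)^{2s}$. The other $r-1$ components cost $(CD')^{2(r-1)s}$. Choose one frame from each nonempty cell. □

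#### 4.3.2. Excluded configurations

A *configuration* is a pair $x,z$ supported on disjoint sets $J,I_0,I_1,I_2$. We require $|J|\le R$, and that the sizes $s_i=|I_i|$ satisfy $s_0+s_1\le k$ and $s_0+s_2\le k$. Outside $J$, the pair has the form
$$(x_i,z_i)=\begin{cases}T\omega_i,&i\in I_0,\\(\sigma_1y_i,0),&i\in I_1,\\(0,\sigma_2y'_i),&i\in I_2.\end{cases}$$
Here $T\in\mathbb C^{2\times r}$ and $\omega_i\in\mathbb C^r$, with $r\in\{1,2\}$. Also $\sigma_1\ge\sigma_2\ge0$, and $y,y'$ are regular $1$-frames. If $I_1$ or $I_2$ is empty, the corresponding frame and scale are zero.

For a row $a$, put $\zeta=a\cdot\omega$, $Y=a\cdot y$ and $Y'=a\cdot y'$. With $a_J$ fixed, regard
$$g=|a\cdot x|-|a\cdot z|,\qquad U=a\cdot(x+z),\qquad V=a\cdot(x-z)$$
as functions of $(\zeta,Y,Y')$. For parameters $t,b>0$, let

$$\Gamma(Y,Y')=\{\zeta:|\operatorname{Re}(\bar UV)|\le t(|U|+b)\}.\tag{4.4}$$

Call $a$ a *boundary row* if $d(\zeta,\partial\Gamma(Y,Y'))\le k^{-B}$.

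**Lemma 4.4.** *With high probability, there are no configuration and parameters $t,b$ satisfying either of the following.*

*(a) $I_1=I_2=\emptyset$, the frame $\omega$ is regular, and there are at least $(2r-2+2M+\eta)k$ boundary rows.*

*(b) $\sigma_1>0$, and at least $(4M+\eta)k$ rows satisfy $|g|\le\sigma_1k^{-3B}$. In addition, either $r=1$, or $\omega$ is a regular $2$-frame and these rows are boundary rows.*

*Proof.* Put $s=s_0+s_1+s_2$. Put $d=2rs_0$ in (a), and $d=4s_0+2s_1+2s_2$ in (b). In both cases the required number $l$ of rows satisfies

$$l\ge d+2s(M-1)+\eta k.\tag{4.5}$$

For given sizes, the four index sets have at most $k^{\kappa s+o(k)}$ choices. Fix them. We also fix the powers of two introduced below, which have only polylogarithmically many choices.

*Step 1: nets.* Except in (b) with $r=1$, put $D_0=D(\omega)$. Approximate $\omega$ by a net point $\widetilde\omega$ at precision $1/D_0$.

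In (b), put $D_1=D(y)$ and define $D_\sharp$ as follows.

- If $\sigma_2\le\sigma_1/D_1$, set $D_\sharp=D_1$ and $\widetilde y'=0$.
- Otherwise put $D_2=D(y')$, and round $\max\{D_1,D_2\sigma_1/\sigma_2\}$ up to a power of two $D_\sharp$. Approximate $y'$ by a net point $\widetilde y'$ at precision $1/D_\sharp$.

In either case, approximate $y$ by a net point $\widetilde y$ at precision $1/D_\sharp$. We have $k^{1/2-o(1)}\le D_\sharp\le2k^{2B}$. Unless an approximated frame is capped, the number of pairs $(\widetilde y,\widetilde y')$ is at most

$$k^{o(k)}k^{-s_1-s_2}D_\sharp^{2s_1+2s_2}.\tag{4.6}$$

Use tildes for the measurements of net points. Work on the event (F1) for $k$-sparse vectors. Any such vector $e$ then has $|a_j\cdot e|\le K\|e\|_2/2$ for all but $O(m/K)$ rows. After discarding $o(k)$ rows, we may thus assume
$$|\widetilde\zeta|,|\widetilde Y|,|\widetilde Y'|\le2K,\tag{4.7}$$
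$$|\zeta-\widetilde\zeta|\le K/D_0,\qquad \sigma_1|Y-\widetilde Y|+\sigma_2|Y'-\widetilde Y'|\le2K\sigma_1/D_\sharp.$$
Conditions involving undefined quantities are omitted.

*Step 2: three sets of rows.* Put $h=3K\sigma_1/D_\sharp$. Among rows satisfying (4.7), define
$$\begin{aligned}
E^\sharp&=\{|g(\zeta,\widetilde Y,\widetilde Y')|\le h\},\\
E^0&=\{d(\widetilde\zeta,\partial\Gamma(Y,Y'))\le2K/D_0\},\\
G&=\{|g(\zeta',\widetilde Y,\widetilde Y')|\le h\text{ for some }|\zeta'-\widetilde\zeta|\le K/D_0\}.
\end{aligned}$$
The $l-o(k)$ remaining rows belong to each of these sets that is defined. We claim that

$$\mathbb P(E^\sharp)\le\frac{K^C}{D_\sharp},\qquad \mathbb P(E^0)\le\frac{K^C}{D_0},\qquad \mathbb P(G)\le\frac{K^C}{\min\{D_0,D_\sharp\}}.\tag{4.8}$$

For $E^0$, condition on the coordinates outside $I_0$ and apply Lemma 4.3(i).

For $E^\sharp$, condition on the coordinates in $J\cup I_0$. The defining inequality becomes
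$$\big||X_0+\sigma_1\widetilde Y|-|Z_0+\sigma_2\widetilde Y'|\big|\le h$$
with fixed $X_0,Z_0$. If $D_\sharp=D_1$, then for given $\widetilde Y'$ it puts $\widetilde Y$ within $3K/D_1$ of a circle, and Lemma 4.3(i) applies.

If $D_\sharp\ne D_1$, then $\sigma_2/\sigma_1>1/D_1$ and $D_2\sigma_1/\sigma_2\le D_\sharp<2D_2\sigma_1/\sigma_2$. The inequality first forces
$$\big||X_0+\sigma_1\widetilde Y|-|Z_0|\big|\le5K\sigma_2,$$
which has probability at most $K^C\sigma_2/\sigma_1$. Given $\widetilde Y$, it also puts $\widetilde Y'$ within $3K/D_2$ of a circle, which has probability at most $K^C/D_2$. The product gives the required bound.

For a row in $G$, either $|g(\widetilde\zeta,\widetilde Y,\widetilde Y')|\le h$, or $\widetilde\zeta$ is within $K/D_0$ of the boundary of $\{|g(\cdot,\widetilde Y,\widetilde Y')|\le h\}$. The two preceding arguments bound these events. This proves (4.8).

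*Step 3: counting.* Fix the net points. The set $G$ depends only on $x_J,z_J,T,\sigma_1,\sigma_2$. Together with $t,b$, these are $O(R)$ real parameters. They contribute a factor $k^{o(k)}$ in Lemma 4.1, since all our probability bounds are at least $k^{-3B}$.

Apply Lemma 4.1 as in the following table. The set $G$ is the enclosing set in the last two lines, and factors $k^{o(k)}$ are suppressed.

| Case | Set of rows | Further free parameters | Probability bound |
|---|---|---|---|
| (a) | $E^0$ | none | $D_0^{-l}$ |
| (b), $r=1$ | $E^\sharp$ | $\omega$ | $D_\sharp^{2s_0-l}$ |
| (b), $r=2$, $D_\sharp\ge D_0$ | $E^\sharp\cap G$ | $\omega$ | $D_\sharp^{-l}(D_\sharp/D_0)^{4s_0}$ |
| (b), $r=2$, $D_0>D_\sharp$ | $E^0\cap G$ | $y,y'$ | $D_0^{-l}(D_0/D_\sharp)^{2s_1+2s_2}$ |

Let $D_*$ be the larger of those among $D_0,D_\sharp$ that are defined. Multiply by the net sizes from Lemma 4.3(ii) and (4.6). If no approximated frame is capped, each line gives at most
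$$k^{o(k)}k^{-s}D_*^{d-l}.$$
In the second line this uses $D_\sharp^2\ge k^{1-o(1)}$.

Now sum over the index sets. By (4.5) and $D_*\ge k^{1/2-o(1)}$, the result is at most
$$k^{(\kappa-1)s+(d-l)/2+o(k)}\le k^{-\eta k/2+o(k)}.$$
If some approximated frame is capped, we lose at most the factor $k^{-s}$, but $D_*\ge k^B/2$. The bound is then $k^{2\kappa k-B\eta k+o(k)}$. Both bounds tend to zero after summing over sizes and scales. □

#### 4.3.3. Reduction to the excluded configurations

Choose $\eta$ so that $\mu>4M+2\eta$ and $(1-q)\mu>2M+2\eta$. We work on the event of Lemma 4.4 and on that of Lemma 4.2 with $j=\lfloor R\rfloor$. Since $R\log n=o(m)$, the error in Lemma 4.2 may be taken to be $o(1)$.

Call a sequence *negligible* if it is $O(n^{-C})$ for every $C$. Call it *substantial* if its modulus is at least $n^{-C}$ for some $C$. Every sequence has a subsequence of one of these types, and we pass to subsequences freely. Since the entries of $A$ are bounded, a negligible change of a vector changes all its measurements negligibly. We need two observations.

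**Regularization.** Let $w$ have at most $k$ rows, $r\le2$ columns and polynomially bounded entries. After deleting at most $6k/K^2$ rows, one of the following holds:

- its smallest singular value is negligible (it is zero if the rank is below $r$);
- that value is substantial, and $w(w^*w)^{-1/2}$ is a regular frame.

Indeed, as in [20], keep deleting any row whose leverage $w_i(w^*w)^{-1}w_i^*$ exceeds $K^4/k$. Stop if the smallest singular value falls below $e^{-K^2}$. Each deletion multiplies $\det(w^*w)$ by at most $1-K^4/k$. The determinant starts below $e^{K^2}$ and is at least $e^{-4K^2}$ before each deletion. This bounds the number of steps. Deleted indices will always be moved into $J$.

**Sparse forms.** If $e$ is an $R$-sparse unit vector and $t$ is negligible, then

$$\#\{j:|a_j\cdot e|\le t\}\le(q+o(1))m.\tag{4.9}$$

By Lemma 4.2, it suffices to bound $\mathbb P(|a\cdot e|\le t)$. Order the entries of $e$ by modulus and take a diagonal subsequence. If the $N$th entry is substantial for every fixed $N$, the probability tends to zero by (F3).

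Otherwise, all entries after the first $N$ are negligible for some fixed $N$. The first $N$ entries converge along a subsequence to a unit vector $e_\infty$. Since the alphabet is finite, the event eventually implies $a\cdot e_\infty=0$. This has probability at most $q$, proving (4.9).

Suppose now that no constant $C$ gives the conclusion of Theorem 3.2 on our event for all large $n$. Along a subsequence there are matrices in the event and $k$-sparse pairs with
$$\langle x,z\rangle\ge0,\qquad\|x-z\|_2=1,\qquad\big\||Ax|-|Az|\big\|_\infty\text{ negligible}.$$
Let $I_0=\operatorname{supp}x\cap\operatorname{supp}z$. Let $I_1$ and $I_2$ be the remaining parts of the two supports. Regularize $x_{I_1}$ and $z_{I_2}$ separately. Set any negligible remainder to zero, and remove its indices. This preserves $\langle x,z\rangle$ and changes the other quantities negligibly.

**Case 1: at least one remainder survives.** Interchanging $x,z$ if necessary, we have $\sigma_1\ge\sigma_2$ with $\sigma_1$ substantial.

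Put $u=x+z$ and $v=x-z$. Let $b$ be the maximum of $1$ and the $\lceil k/K^2\rceil$th largest modulus in $u_{I_0}$, taken as zero if it does not exist. Move the indices of the $\lceil k/K^2\rceil$ largest entries, or all entries if there are fewer, into $J$. Then regularize the two-column matrix $(u/b,v)$ on $I_0$.

Suppose first that its smallest singular value is substantial. We obtain a configuration with a regular $2$-frame. We have
$$|\operatorname{Re}(\bar UV)|\le|g|(|U|+|V|),\tag{4.10}$$
and $V$ is polynomially bounded. Hence every row has $\zeta\in\Gamma$ in (4.4), for some negligible $t$.

The set $\Gamma$ contains no ball of radius $k^{-B}$. Otherwise, with $U'=U/b$, the inequality $|\operatorname{Re}(\bar U'V)|\le t(|U'|+1)$ would hold on a ball in $\mathbb C^2$ of substantial radius $\varrho$. Such a ball contains a point with $|U'|\ge\varrho/2$ and $|\operatorname{Re}(\bar U'V)|\ge|U'|\varrho/2$. This gives $\varrho/2\le t(1+2/\varrho)$, which is false. Thus all rows are boundary rows, contradicting Lemma 4.4(b).

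Suppose next that $\nu_1u/b+\nu_2v$ is negligible on $I_0$ for a unit vector $\nu$. If $\nu_2$ is substantial or $b$ is polynomially bounded, a negligible change makes $(x,z)$ have rank at most one on $I_0$. This contradicts Lemma 4.4(b) with $r=1$.

In the remaining situation, both $1/b$ and $u_{J^c}/b$ are negligible. The vector $u_J$ has at least $k/K^2$ entries of modulus at least $b$. By (F3) and Lemma 4.2, all but $o(m)$ rows have $|a\cdot u_J|\ge cb$. On these rows,
$$g=\frac{\operatorname{Re}(\bar UV)}{|U|}+O\Big(\frac{|V|^2}{|U|}\Big).$$
So replacing $u_{I_0}$ by zero, while keeping $v$, changes $g$ negligibly on them. The new pair has rank at most one on $I_0$, again contradicting Lemma 4.4(b).

**Case 2: no remainder survives.** Put $u=(x+z)/\|x+z\|_2$ and $v=(x-z)/\|x-z\|_2$, and replace $x,z$ by $(u\pm v)/2$. The vectors $v$ and $\mathrm iu$ are real orthonormal. By (4.10) for the original pair, $\operatorname{Re}(\bar UV)$ is negligible on every row. Take $b=1$ and a suitable negligible $t$, and regularize $(u,v)$ on $I_0$.

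If its smallest singular value is substantial, all rows are boundary rows as in Case 1. This contradicts Lemma 4.4(a) with $r=2$.

Otherwise, a negligible change gives $(u_i,v_i)=(T_1,T_2)\omega_i$ on $I_0$, with $(T_1,T_2)$ a unit vector. Regularize $\omega$. If its remainder is negligible, apply Lemma 4.2 to the plane spanned by $v_J$ and $\mathrm iu_J$. It gives a row with $|\operatorname{Re}(\bar UV)|\ge c_0^2/2$, a contradiction.

After rescaling, we may thus assume that $\omega$ is regular and $|T|$ is substantial. Write $U_J=a\cdot u_J$ and $V_J=a\cdot v_J$. For a nonboundary row, the quadratic polynomial
$$\zeta\mapsto\operatorname{Re}\big(\overline{(U_J+T_1\zeta)}(V_J+T_2\zeta)\big)$$
is negligible on a ball of radius $k^{-B}$ with polynomially bounded centre. Its coefficients are therefore negligible, uniformly over such rows. In particular, this holds for
$$\operatorname{Re}(\bar T_1T_2)\qquad\text{and}\qquad\bar U_JT_2+\bar V_JT_1.$$

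Suppose that nonboundary rows exist. The first coefficient shows that, up to a common phase and a negligible error, $T/|T|=(c_1,\mathrm ic_2)$ with real $c_1,c_2$ and $c_1^2+c_2^2=1$. The vector $e=c_1v-\mathrm ic_2u$ then has norm $1+o(1)$ and is negligible outside $J$. The second coefficient shows that $a\cdot e_J$ is negligible on every nonboundary row.

By (4.9), at least $(1-q-o(1))m$ rows are boundary rows. This contradicts Lemma 4.4(a) with $r=1$, and completes the proof. □

### 4.4. Proof of Theorem 3.3

#### 4.4.1. Proof of part (i)

Choose $\epsilon>0$ with $\mu/(1+\epsilon)>\mu_*$, and apply Theorem 3.2 with sparsity $k'=\lceil(1+\epsilon)k\rceil$.

Let $x$ be $k$-sparse. Suppose that a minimizer $z$ has $\Delta=\|z-x\|_2=\operatorname{dist}(x,z)>0$, after rotation. Let $S$ index the $k'+1$ largest entries of $z$, and let $\theta$ be the smallest of their moduli. Some index in $S$ lies outside $\operatorname{supp}x$, so $\theta\le\Delta$. By concavity,
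$$|x_i|^p-|z_i|^p\le(\theta+\Delta)^p\,\mathbf 1_{\{i\in\operatorname{supp}x\}}-\theta^p\,\mathbf 1_{\{i\in S\}}.$$
Summing and using minimality gives $(k'+1)\theta^p\le k(2\Delta)^p$. Thus $\theta\le2\Delta(1+\epsilon)^{-1/p}$.

Compare $x$ with the vector formed by the $k'$ largest entries of $z$. Theorem 3.2 gives
$$n^{-C}(\Delta-\sqrt n\,\theta)\le Cn\theta.$$
This is impossible when $p\le c/\log n$ and $c$ is small. □

#### 4.4.2. Proof of part (ii)

**Lemma 4.5.** *Let $\kappa>1$, and let $s\asymp k$ be even. Consider an array with $O(k)$ independent rows and $n-O(1)$ columns. Suppose that row $j$ has i.i.d. entries in $\mathbb Z^{e_j}$, where $e_j\in\{1,2\}$. Suppose also that its law belongs to a fixed finite list of finitely supported laws with nonsingular covariance.*

*If $\sum_je_j\le(2-\epsilon)\kappa s$ for a fixed $\epsilon>0$, then with high probability the array annihilates a vector with exactly $s$ nonzero entries, all equal to $\pm1$.*

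*Proof.* Form $s$ disjoint groups of $N=k^{\kappa+o(1)}$ columns. Give half the groups the sign $+$ and half the sign $-$. Let $Z$ count the choices of one column from each group whose signed sum is zero.

Let $\varphi_j$ be the characteristic function of an entry in row $j$, and put $F_j(h)=\int_{\mathbb T^{e_j}}|\varphi_j|^h$, with normalized measure. Then $F_j$ is log-convex, $F_j(0)=1$, and $F_j(h)\asymp h^{-e_j/2}$ for $h\ge1$.

A given choice succeeds with probability $P=\prod_jF_j(s)$. Two choices sharing $i$ columns both succeed with probability at most $P\prod_jF_j(s-i)$, by conditioning on the columns of the first. By log-convexity, $P^{-1}\prod_jF_j(s-i)$ is at most $C^i$ for $i\le s/2$, and at most $P^{-i/s}$ for all $i$.

The hypothesis gives $P^{-1/s}/N\le k^{-\epsilon\kappa/2+o(1)}$. Also $s/N\to0$, since $\kappa>1$. Hence
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1+C/N)^s+2^s(P^{-1/s}/N)^{s/2}\longrightarrow1.$$
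It follows that $\mathbb P(Z>0)\to1$. □

If $\mu<\mu_*$, one of the following three cases occurs.

*The case $\mu<4$.* By [3], phase retrieval on $\mathbb C^k$ requires $4k-O(\log k)$ measurements. Hence two inequivalent $k$-sparse vectors have the same data. They cannot both be recovered.

*The case $(1-q)\mu<2M$.* Fix a small $\epsilon>0$ and a vector $u\ne0$ on the first $b$ coordinates with $\mathbb P(a\cdot u=0)>q-\epsilon$. We may take $u\in\mathbb Z[\mathrm i]^b$, because the equations $a\cdot u=0$ that it satisfies have Gaussian integer coefficients.

Put $U_j=a_j\cdot u$, and condition on the first $b$ columns. With high probability, at most $(1-q+2\epsilon)m$ of the real-linear equations

$$\operatorname{Re}\big(\bar U_j(a_j\cdot v)\big)=0\tag{4.11}$$

are nontrivial. They have a nonzero $(k-b)$-sparse solution $v$ supported outside the first $b$ coordinates. If $M=1$, this follows by counting real dimensions. If $M>1$, it follows with high probability from Lemma 4.5 with $s\sim k$. The inequivalent $k$-sparse vectors $u+v$ and $u-v$ then have the same data.

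*The case $\kappa>1$ and $\mu<4\kappa$.* Let $u$ be the indicator of the first $b$ coordinates. By (F3), we can fix $b$ so that, with high probability, at most $\epsilon m$ of the numbers $U_j=a_j\cdot u$ vanish. Impose (4.11) when $U_j\ne0$, and impose $a_j\cdot v=0$ when $U_j=0$. These are at most $(1+\epsilon)m$ real equations.

For small $\epsilon$, Lemma 4.5 gives a solution $v$, supported outside the first $b$ coordinates, with $2(k-b-1)$ nonzero entries equal to $\pm1$. Write $v=x'-z'$, where $x'$ and $z'$ have disjoint supports of sizes $k-b$ and $k-b-2$. For $H>0$, put
$$x=Hu+x',\qquad z=Hu+z'.$$
With $A$ fixed and $H\to\infty$, our equations give $|Ax|-|Az|=O(1/H)$.

The matrix $A$ has rank $m$ with high probability. Indeed, each new column avoids a given proper subspace with probability at least $1-q$, and $n/m\to\infty$. There is therefore a correction $h=O(1/H)$ with $|A(z+h)|=|Ax|$. For each $p\in(0,1]$ and sufficiently large $H$,
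$$\|z+h\|_p^p\le\|x\|_p^p-2+\|h\|_p^p<\|x\|_p^p.$$
So the $k$-sparse vector $x$ is not recovered. □

### 4.5. Proof of Theorem 3.4

Choose $\eta$ with $\mu>2+2M+2\eta$ and $(1-q)\mu>2M+2\eta$. This is possible because $2+2M\le4+3\kappa$.

First consider inequivalent pairs for which both $\operatorname{supp}x\setminus\operatorname{supp}z$ and $\operatorname{supp}z\setminus\operatorname{supp}x$ have at most $k/K^2$ elements. Put these indices into $J$. Case 2 of Section 4.3.3 uses only the two inequalities above, so it excludes $|Ax|=|Az|$ for all such pairs, with high probability.

For the other pairs we need an estimate for circles. Let $y_1,\dots,y_N$ be nonzero. Write $\mathfrak M$ for the limit of averages over expanding discs in $\mathbb C$. Fourier inversion, Hölder's inequality and (4.3) give
$$\sup_b\mathbb P\Big(\sum_i\xi_iy_i=b\Big)\le\mathfrak M\prod_i|\varphi(\theta y_i)|\le\mathfrak M|\varphi|^N\le C/N.$$

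Split the sum into two independent halves $X_1,X_2$, each with atoms at most $\rho=C/N$. Fix $b\in\mathbb C$ and $r>0$. Retain each value of $X_1$, and each value of $b-X_2$, independently with probability equal to its mass divided by $\rho$. The expected number of retained cross pairs at distance $r$ is
$$\rho^{-2}\,\mathbb P(|X_1+X_2-b|=r).$$
By the Spencer–Szemerédi–Trotter theorem [21], $L$ points in the plane determine at most $CL^{4/3}$ pairs at a given positive distance. The number of retained points has second moment $O(\rho^{-2})$. It follows that
$$\mathbb P\Big(\Big|\sum_i\xi_iy_i-b\Big|=r\Big)\le CN^{-2/3}.$$
The atom bound gives the same estimate for $r=0$.

If, say, $|\operatorname{supp}x\setminus\operatorname{supp}z|>k/K^2$, conditioning on the other coordinates now yields
$$\mathbb P(|a\cdot x|=|a\cdot z|)\le k^{-2/3+o(1)}.$$
There are at most $k^{2\kappa k+o(k)}$ pairs of supports, each with at most $4k$ real parameters. By Lemma 4.1, the probability that any such pair has equal data is at most
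$$k^{2\kappa k-\frac23(m-4k)+o(k)}.$$
This tends to zero because $\mu>4+3\kappa$. □
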